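\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\fm}{{\mathfrak m}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rot}{\operatorname{rot}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Counting the synchronized clusters in the rhythms\\ of a network of active rotators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the frequency-locked clusters in time-periodic states (rhythms) of globally coupled
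active rotators in the mean field limit. For Lorentzian and Gaussian frequency distributions and
their finite mixtures, we prove that every rhythm has infinitely many clusters, for all values of the
parameters. In the Lorentzian case, along families of hyperbolic limit cycles connected to the weak
coupling regime, almost every cycle has a cluster at each integer multiple of the collective frequency.
For an arbitrary positive density there are at least three clusters, but there need not be infinitely many.
We construct positive real analytic densities, arbitrarily close in ratio to wide Lorentzians, that support
a rhythm with exactly nine clusters. The stability of this rhythm is not addressed.
\end{abstract}

{A population of phase oscillators near a saddle-node bifurcation can generate a collective rhythm.
For Lorentzian frequencies, the rhythm is a limit cycle of a planar system for the order parameter.
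That system does not say which oscillators keep time with the rhythm. Locking is possible only at integer
multiples of the collective frequency, but any given multiple may be absent, and there are many periodic
signals that lock only finitely many groups of oscillators. We ask whether the network can produce such a
signal by itself. The answer is found by continuing the order parameter to complex time. It is negative for
Lorentzian and Gaussian distributions, and positive for certain distributions that are very close to Lorentzian
on the real line.}

\section{Introduction}\label{sec.intro}

Medvedev, Mizuhara, and Phillips \cite{MMP} studied the following network of active rotators
(cf.~\cite{ShiKur}):
\begin{equation}\label{KM}
\dot\theta_j=\nu_j-\cos\theta_j+Kn^{-1}\sum_{l=1}^n\sin(\theta_l-\theta_j),\qquad j=1,\dots,n.
\end{equation}
Here $K>0$, and the $\nu_j$ (written as $1+\omega_j$ in \cite{MMP}) are drawn from a probability
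density $g$. Their analysis concerns the Lorentzian density
\begin{equation}\label{Lorentz}
g(\nu)=\frac{\delta}{\pi\left((\nu-b)^2+\delta^2\right)}
\end{equation}
with $b=1+\epsilon^2$. As $K$ grows, the order parameter $h=n^{-1}\sum_j e^{i\theta_j}$ begins to
oscillate. After a heteroclinic bifurcation in polar coordinates, it rotates around the origin. A similar
scenario is reported in \cite{MMP} for Gaussian frequencies.

These results describe the center of mass of the population. In this paper we look at the
oscillators themselves. A steady order parameter locks a single group of oscillators, and the
others drift. Into how many locked groups, or clusters, does a periodic order parameter split
the population? In the limit $n\to\infty$ we obtain the following answers.
\begin{description}
\item[I] If $g$ is a Lorentzian, a Gaussian, or a finite mixture of these, then every rhythm has
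infinitely many clusters (Theorem~\ref{thm.infinite}). No smallness or stability is assumed.
In particular, this applies to all the limit cycles in \cite{MMP}.
\item[II] For any positive density $g$, every rhythm has at least three clusters
(Theorem~\ref{thm.three}).
\item[III] There are positive real analytic densities for which, at a suitable $K$, some rhythm has
exactly nine clusters. Their ratio to a Lorentzian of large width can be made uniformly as close to $1$ as
desired (Theorem~\ref{thm.nine}).
\item[IV] For \eqref{Lorentz} with $b>1$ and small $K$ and $\delta$ of the same order, we find to leading order
the width of each cluster of nonzero frequency. Along any connected family of hyperbolic cycles that reaches this regime,
all integer multiples of the collective frequency carry a cluster, except for a null set of parameters
(Theorem~\ref{thm.all}).
\end{description}

Equation \eqref{KM} is also the periodically forced Kuramoto model written in the frame of the forcing
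\cite{Sak, Ant, ChiStr}. In that setting the passage from oscillations to rotations was studied numerically in
\cite{Wri}. Childs and Strogatz \cite[\S4.1]{ChiStr} describe the periodic regime qualitatively in terms
of two locked groups, one following the forcing and one self-organized, together with drifting
oscillators. By \textbf{II}, this picture is never exact for a positive density.

The closest earlier result is due to Engelbrecht and Mirollo \cite{EngMir}. They showed that in a periodic
field the mean frequency of an oscillator, as a function of $\nu$, can have plateaus only at integer multiples
of the frequency of the field (see also \cite{BKT}). They also explained why the even plateaus collapse to points
in the symmetric bimodal Kuramoto model. States with several quantized plateaus have since been
studied under the name of Bellerophon states \cite{Bi, Xu}. These works identify where clusters can occur.
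To our knowledge, it has not been determined whether a self-generated field produces finitely or infinitely many.

The difficulty is that the plateaus are the spectral gaps of a periodic Dirac operator, and finite-gap potentials
are dense among periodic ones \cite{DjaMit}. They typically have infinitely many Fourier harmonics.
Thus neither an approximation of the order parameter nor a count of its harmonics settles the question.
We use instead the fact that finite-gap potentials are meromorphic, with poles of a special form. Testing
the finite-gap property at complex singularities is a familiar idea in integrable systems (see \cite{GesWei}).
The new point is to decide when an average over the population can reproduce such poles.

Section~\ref{sec.mean} defines rhythms and clusters, and Section~\ref{sec.riccati} collects the
facts that we need about a driven oscillator. Statements \textbf{I} and \textbf{II} are proved in
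Section~\ref{sec.count}, statement \textbf{III} in Section~\ref{sec.nine}, and statement \textbf{IV} in
Section~\ref{sec.collective}. Section~\ref{sec.discuss} lists what remains open.

\section{The mean field limit}\label{sec.mean}

An oscillator with parameter $\nu$ obeys
\begin{equation}\label{phase}
\dot\theta=\nu+2\Im\left(q e^{-i\theta}\right),\qquad q=\tfrac12(Kh-i).
\end{equation}
We call $q$ the \emph{field}. For the moment, let $q$ be any continuous $T$-periodic function, and set
$\Omega=2\pi/T$. The variable $z=e^{i\theta}$ satisfies the Riccati equation
\begin{equation}\label{Ric}
\dot z=i\nu z+q-\bar q z^2 .
\end{equation}
Equivalently, $z=\psi_1/\psi_2$, where $\psi$ solves the Dirac system
\begin{equation}\label{Dirac}
\dot\psi=A\psi,\qquad A=\begin{pmatrix} i\nu/2 & q\\ \bar q & -i\nu/2\end{pmatrix}.
\end{equation}
In particular, the period map of \eqref{Ric} is a M\"obius transformation.

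For $\nu\in\C_+=\{\Im\nu>0\}$ this map sends the closed unit disc into its interior. Hence
\eqref{Ric} has a unique $T$-periodic solution in the disc (cf.~\cite[Proposition~3.3]{Ome}), which we
denote by $z(t,\nu)$. It is holomorphic in $\nu$. Being a bounded root of a quadratic equation with entire
coefficients, it extends continuously to real $\nu$. If the period map at a real $\nu$ is hyperbolic, then
$z(\cdot,\nu)$ is the attracting orbit on the circle. If it is elliptic, then $z(t,\nu)$ is the first moment of
the invariant Poisson distribution of phases.

\begin{df}
A \emph{rhythm} is a nonconstant continuous periodic function $h$ such that, with $q=(Kh-i)/2$,
\begin{equation}\label{SC}
h(t)=\int_\R z(t,\nu)g(\nu)\,d\nu .
\end{equation}
\end{df}

This is the self-consistency equation of the Ott--Antonsen reduction \cite{OttAnt}, but it does not
depend on an ansatz. For all but countably many real $\nu$, the period map is hyperbolic or conjugate to an
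irrational rotation. The Ces\`aro means of $e^{i\theta(t+jT)}$, $j\ge0$, therefore converge to $z(t,\nu)$ for almost
every oscillator. It follows that \eqref{SC} holds for any solution of the Vlasov equation with an integrable
initial density and a periodic order parameter.

For the density \eqref{Lorentz}, the Poisson formula turns \eqref{SC} into $h=z(\cdot,b+i\delta)$.
The rhythms are then exactly the nonconstant periodic solutions in the unit disc of
\begin{equation}\label{OA}
\dot h=(ib-\delta)h+\tfrac K2\,h\left(1-|h|^2\right)-\tfrac i2\left(1+h^2\right).
\end{equation}
Up to complex conjugation and a factor $2$ in time, this is the planar system of \cite{MMP}.

Let $\rot(\nu)=\lim_{t\to\infty}\theta(t)/t$ be the mean frequency of \eqref{phase}. Let $\Delta(\nu)$
be the trace of the monodromy matrix of \eqref{Dirac}, and put
$$
G_k=\{\nu\in\R:\ \rot(\nu)=k\Omega\},\qquad k\in\Z .
$$
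We use the following standard facts (see \cite{EngMir, GreKap}). The function $\rot$ is continuous and
nondecreasing, and it is strictly increasing outside the sets $G_k$. Each $G_k$ is a compact interval,
possibly a point. The zeros of the entire function $\Delta^2-4$, counted with multiplicity, are the pairs of
endpoints of these intervals. Finally, $G_k$ is a point if and only if the period map is the identity at some
$\nu\in G_k$.

We call $G_k$ a \emph{plateau} if its length $|G_k|$ is positive, and a \emph{cluster} if
$\int_{G_k}g>0$. The oscillators in such a cluster make exactly $k$ turns per period on average. If $g>0$ almost
everywhere, then every plateau is a cluster.

\section{Analysis of the driven oscillator}\label{sec.riccati}

\subsection{Fields with finitely many plateaus}

For an analytic function $f$ of one or two variables, write $f^*(t)=\overline{f(\bar t)}$ and
$f^*(t,\nu)=\overline{f(\bar t,\bar\nu)}$. When $t$ is complex, $\bar q$ in \eqref{Ric} and \eqref{Dirac} is
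replaced by $q^*$. We quote the classical description of finite-gap Dirac potentials; see \cite{DeCJoh} and
\cite[\S2, Theorem~3.5, Corollary~3.6]{GesRat}.

\begin{prop}\label{prop.fg}
Suppose that a periodic field $q$ has exactly $N<\infty$ plateaus. Let $R(\nu)$ be the monic polynomial of
degree $2N$ whose simple zeros are their endpoints.
\begin{enumerate}
\item There are polynomials in $\nu$, a monic $P=P^*$ of degree $N$ and $Q$ of degree less than $N$,
whose coefficients are polynomials in $q$, $q^*$, and their derivatives, such that
\begin{equation}\label{Lax}
W=\begin{pmatrix} iP & Q\\ Q^* & -iP\end{pmatrix}\quad\text{satisfies}\quad
\dot W=[A,W],\qquad P^2-QQ^*=R .
\end{equation}
\item If $N\le1$, then $q=Ce^{ik\Omega t}$ with $C\in\C$ and $k\in\Z$. If $N\ge2$, then
\begin{equation}\label{theta}
q=\tau_1/\tau,\qquad qq^*=\mathrm{const}-\frac{d^2}{dt^2}\log\tau ,
\end{equation}
where $\tau$ and $\tau_1$ are entire functions of order at most two. (Up to an exponential factor, they are
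restrictions of a Riemann theta function to complex lines.)
\end{enumerate}
\end{prop}

Let $y(\nu)$ be the branch of $\sqrt{R(\nu)}$ on $\overline{\C}_+$ with $y\sim\nu^N$ at infinity. The periodic matrix
$W$ commutes with the monodromy matrix, which has distinct eigenvalues for $\nu\in\C_+$. Hence
$(z(t,\nu),1)$ is an eigenvector of $W$, with eigenvalue $Q^*z-iP=\pm iy$. Since $|z|\le1$, letting
$\nu\to\infty$ selects the minus sign. Thus
\begin{equation}\label{z}
(P+y)\,z=iQ,\qquad Q^*z=i\,(P-y).
\end{equation}
For $\nu\in\C_+$ we have $y\ne0$, so $P+y$ and $Q^*$ cannot both vanish identically in $t$. Consequently
$z(\cdot,\nu)$ extends to a meromorphic solution of \eqref{Ric} on $\C$. Moreover,
\begin{equation}\label{decay}
z(t,\nu)=O(|\nu|^{-1})\quad\text{as }\nu\to\infty\text{ in }\overline\C_+,
\end{equation}
uniformly for $t$ in any compact set free of poles of $q$ and $q^*$.

\begin{lem}\label{lem.pole}
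Suppose that the field of a rhythm has $N<\infty$ plateaus. Then $N\ge2$, and there are $t_0\in\C$ and
integers $\ell\ge1$, $m\ge0$ such that, as $t\to t_0$,
$$
qq^*=\ell\,(t-t_0)^{-2}+O(1),\qquad q^*\sim C\,(t-t_0)^{m-1},\quad C\neq0 .
$$
\end{lem}

\begin{proof}
Suppose that $q=Ce^{ik\Omega t}$. By uniqueness, $z(t,\nu)=z(0,\nu)e^{ik\Omega t}$, so
$h=h(0)e^{ik\Omega t}$. The relation $Kh-2q=i$ forces $k=0$, and then $h$ is constant. So $q$ is not of this form,
and $N\ge2$.

If $\tau$ had no zeros, then $\log\tau$ would be a polynomial of degree at most two. By \eqref{theta}, $q$ and $q^*$
would be entire with a constant nonzero product. Then $q$ would be the exponential of a polynomial, and by periodicity
$q=Ce^{ik\Omega t}$, which we have excluded.

Let $t_0$ be a zero of $\tau$ of order $\ell$. The expansion of $qq^*$ follows from \eqref{theta}. It also holds at
$\bar t_0$, because $qq^*$ is real on $\R$. The orders of $q^*$ and $q$ at $t_0$ are $m-1$ and $-m-1$ for some
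$m\in\Z$. Replacing $t_0$ by $\bar t_0$ interchanges them, so we may take $m\ge0$.
\end{proof}

\subsection{Nearly constant fields}

Consider $T$-periodic fields $q=q_0+\eta q_1+o(\eta)$, where $q_0\ne0$ is constant and the remainder is
uniform in $t$ as $\eta\downarrow0$. Let $\hat q_1(k)$ be the coefficient of $e^{ik\Omega t}$ in $q_1$. For $k\neq0$ define
\begin{equation}\label{res}
\nu_k=\operatorname{sgn}(k)\sqrt{k^2\Omega^2+4|q_0|^2},\qquad a_k=\frac{2iq_0}{\nu_k+k\Omega},\qquad
\beta_k=\hat q_1(k)-a_k^2\,\overline{\hat q_1(-k)} .
\end{equation}
Note that $0<|a_k|<1$. The next lemma is first order averaging at the $k$th resonance.

\begin{lem}\label{lem.avg}
\begin{enumerate}
\item For small $\eta$, $G_0$ is a plateau. For each $k\ne0$,
$$
|G_k|=\frac{4|\beta_k|}{1+|a_k|^2}\,\eta+o(\eta).
$$
\item Let $\beta_k\ne0$ and $H_k=\{c:\ |c|<1,\ \Re(\bar\beta_kc)>0\}$. There is a holomorphic map
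$\lambda_k:H_k\to\C_+$ such that, locally uniformly in $c\in H_k$,
$$
z\big(0,\nu_k+\eta\lambda_k(c)\big)\to\frac{a_k+c}{1+\bar a_kc}\qquad\text{as }\eta\downarrow0 .
$$
\end{enumerate}
\end{lem}

\begin{proof}
For $|\nu|<|q_0|$ and small $\eta$, the right-hand side of \eqref{phase} is always positive at one
fixed angle and always negative at another. Hence $\rot(\nu)=0$, and $G_0$ is a plateau.

Fix $k\ne0$ and write $a=a_k$, $\beta=\beta_k$. For $\eta=0$ and $\nu=\nu_k$, the point $a$ is an equilibrium
of \eqref{Ric}, and the substitution $z=(a+u)/(1+\bar au)$ gives $\dot u=ik\Omega u$. For
$\nu=\nu_k+\eta\lambda$ it gives
$$
\dot u=ik\Omega u+\frac{\eta}{1-|a|^2}\Big[i\lambda(a+u)(1+\bar au)+q_1(1+\bar au)^2-\bar q_1(a+u)^2\Big]+o(\eta).
$$
In the variable $c=ue^{-ik\Omega t}$ the period map is therefore
\begin{equation}\label{map}
c\mapsto c+\frac{\eta T}{1-|a|^2}\left(\beta+i\Lambda c-\bar\beta c^2\right)+o(\eta),\qquad
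\Lambda=(1+|a|^2)\lambda+4\Im\big(\bar a\hat q_1(0)\big),
\end{equation}
uniformly for bounded $c$ and $\lambda$. For real $\lambda$ and $c=e^{i\varphi}$, the increment of $\varphi$ is a
positive multiple of $\Lambda+2\Im(\beta e^{-i\varphi})+o(1)$. We have $\nu\in G_k$ exactly when this increment vanishes
for some $\varphi$. For small $\eta$ this happens if $|\Lambda|<2|\beta|$ and does not happen if $|\Lambda|>2|\beta|$.
Together with the monotonicity of $\rot$, this proves the first claim.

Given $c\in H_k$, define $\lambda=\lambda_k(c)$ by $i\Lambda=\bar\beta c-\beta/c$. Then
$\Im\Lambda=(|c|^{-2}-1)\Re(\bar\beta c)>0$, and $c$ is a zero of the quadratic in \eqref{map}. It is simple,
since the product of the two zeros has modulus one. By Rouch\'e's theorem, the period map has a fixed point
tending to $c$. This point lies in the unit disc, so it corresponds to $z(0,\nu)$.
\end{proof}

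\section{The number of clusters}\label{sec.count}

We say that $g$ is \emph{admissible} if it extends meromorphically to a neighborhood of $\overline\C_+$, all its
poles are simple, and $g(\nu)=O(|\nu|^{-2})$ as $\nu\to\infty$ in every strip $0\le\Im\nu\le L$. The constant
may depend on $L$. Lorentzians, Gaussians, and their finite mixtures are admissible. An admissible density is
real analytic, and hence positive almost everywhere.

\begin{thm}\label{thm.infinite}
If $g$ is admissible, then for every $K>0$ every rhythm has infinitely many clusters. In particular,
this holds for every nonconstant periodic orbit of \eqref{OA} in the unit disc.
\end{thm}

\begin{proof}
Suppose that there are finitely many plateaus, and take $t_0$, $\ell$, $m$ from Lemma~\ref{lem.pole}. We continue
\eqref{SC} to a ray ending at $t_0$ and show that its two sides grow at different rates.

Choose $s_0>0$ so that $q$ and $q^*$ have no zeros or poles in $0<|t-t_0|\le s_0$. Put
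$$
t=t_0-s,\qquad v(s,\nu)=s\,q^*(t)\,z(t,\nu).
$$
Equation \eqref{Ric} becomes
\begin{equation}\label{v}
s\frac{dv}{ds}=v^2+\big(B(s)-i\nu s\big)v-D(s),
\end{equation}
where
$$
B=1+\frac{s}{q^*}\frac{dq^*}{ds}=m+O(s),\qquad D=s^2qq^*=\ell+O(s^2)
$$
are holomorphic for $|s|\le s_0$ and do not depend on $\nu$. For each $\nu\in\C_+$, the function $v$ is meromorphic
at $s=0$. It has no pole there, since $v^2$ would then be more singular than every other term of \eqref{v}. Thus
\begin{equation}\label{each}
v(s,\nu)=O(1)\quad\text{as }s\to0,\ \text{for each fixed }\nu\in\C_+ .
\end{equation}

Next we obtain a bound that is uniform on a horizontal line $\Im\nu=L$. If $0<s\le s_0$ and $|v|^2=\ell$,
then $\Re\big(\bar v(v^2-\ell)\big)=0$, and \eqref{v} gives
\begin{equation}\label{trap}
\frac s2\,\frac{d|v|^2}{ds}\ \ge\ \ell\,(m+Ls)-C_1s ,
\end{equation}
with $C_1$ independent of $\nu$. Fix a path $\gamma$ from a point of the real axis to $t_0-s_0$ that avoids the poles
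of $q$ and $q^*$. By \eqref{decay}, we can choose $L>C_1/\ell$ such that
\begin{itemize}
\item the line $\Im\nu=L$ contains no pole of $g$;
\item $z(t,\nu)$ is bounded for $t\in\gamma$ and $\Im\nu=L$;
\item $|v(s_0,\nu)|^2<\ell$ for $\Im\nu=L$.
\end{itemize}
Since $m\ge0$, the right-hand side of \eqref{trap} is positive. So $|v|^2$ cannot reach $\ell$ as $s$ decreases, and
\begin{equation}\label{unif}
|v(s,\nu)|<\sqrt\ell\qquad\text{for }0<s\le s_0,\ \Im\nu=L .
\end{equation}

For real $t$ we have $|z|\le1$ on $\overline\C_+$, so we may shift the contour in \eqref{SC}:
\begin{equation}\label{shift}
h(t)=\sum_{j=1}^Jc_j\,z(t,p_j)+\int_{\Im\nu=L}z(t,\nu)g(\nu)\,d\nu .
\end{equation}
Here $p_1,\dots,p_J\in\C_+$ are the poles of $g$ below the line, and $c_j=2\pi i\operatorname{Res}_{p_j}g$.

Let $t_1$ be a point of $\gamma$ or of the ray $\{t_0-s:\ 0<s\le s_0\}$. Then $z(t,\nu)$ is bounded for $t$ near $t_1$,
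uniformly on the line $\Im\nu=L$. For large $|\nu|$ this is \eqref{decay}. For the remaining $\nu$ it follows from the
local existence theorem for \eqref{Ric}, because $z(t_1,\nu)$ is bounded. The integral in \eqref{shift} is therefore
holomorphic near the path and the ray. The other terms are meromorphic in $\C$, so \eqref{shift} holds on the ray.

Multiplying \eqref{shift} by $sq^*$ and using \eqref{each} and \eqref{unif}, we obtain $sq^*h=O(1)$ as $s\downarrow0$.
On the other hand,
$$
Ksq^*h=2sqq^*+isq^*=\frac{2\ell}{s}+O(1).
$$
This is a contradiction.
\end{proof}

For a general density the contour cannot be moved. When $N=2$, one can still reach a pole of the field.

\begin{thm}\label{thm.three}
For any probability density $g$ and any $K>0$, the field of a rhythm has at least three plateaus. If $g>0$ almost
everywhere, the rhythm has at least three clusters.
\end{thm}

\begin{proof}
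By Lemma~\ref{lem.pole}, it suffices to exclude $N=2$. One entry of \eqref{Lax} reads
\begin{equation}\label{Qstar}
\dot Q^*=-i\nu Q^*+2iq^*P .
\end{equation}
Comparing the highest powers of $\nu$ here and in $P^2-QQ^*=R$, we find
$$
Q^*=2q^*\big(\nu-\mu(t)\big),\qquad P=\nu^2+p\nu+2qq^*+p_0 ,
$$
where $\mu$ is meromorphic, $p$ and $p_0$ are constants, and $R=\nu^4+2p\nu^3+\dotsb$. Set $\xi(t)=-P(t,\mu(t))$, so that
$\xi^2=R(\mu)$. Evaluating \eqref{Qstar} at $\nu=\mu$, and separately comparing its coefficients of $\nu$, gives
\begin{equation}\label{mu}
\dot\mu=i\xi,\qquad \dot q^*/q^*=i(\mu+p).
\end{equation}
The function $\mu$ is not constant, because $q$ is not an exponential. Let $X$ be the compact Riemann surface
$\xi^2=R(\mu)$, which is a torus. The map $\Pi:\C\to X$, $t\mapsto(\mu,\xi)$, pulls the holomorphic differential
$d\mu/\xi$ back to $i\,dt$. It is therefore the universal covering.

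Let $\infty_+\in X$ be the point at infinity where $\xi\sim\mu^2$. The set
$$
X_+=\{(\nu,y(\nu)):\ \nu\in\overline\C_+\}\cup\{\infty_+\}
$$
is an embedded closed disc. Hence $\Pi^{-1}(X_+)$ is a locally finite union of disjoint closed Jordan domains, and its
complement is connected. Remove from this complement the zeros and poles of $q$ and $q^*$, and call the resulting
connected open set $U$.

If $t$ is real and $\Pi(t)=(\nu,y(\nu))$ with $\nu\in\overline\C_+$, then the second relation in \eqref{z} gives
$y(\nu)=0$. So $U$ contains the real axis apart from a discrete set. For $t\in U$, the functions $P+y$ and $Q^*$ have no
common zero $\nu\in\R$, since such a zero would mean $\Pi(t)\in X_+$. By \eqref{z} and \eqref{decay}, $z(t,\nu)$ is
holomorphic in $t\in U$ and locally bounded there, uniformly in $\nu\in\R$. Thus \eqref{SC} holds throughout $U$.

Take $t_0\in\Pi^{-1}(\infty_+)$. By \eqref{mu}, $\mu=i/(t-t_0)+O(1)$, and $q^*$ has a simple pole at $t_0$. Let $t\to t_0$
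along the curve $\mu=-iS$, $S\to+\infty$, which eventually lies in $U$. On this curve,
$$
q^*=O(S),\qquad 2qq^*=-\xi-\mu^2-p\mu-p_0=2S^2+O(S).
$$
For real $\nu$ we have $y(\nu)=\nu^2+p\nu+O(1)$ and $|\nu-\mu|\ge S$. Hence
$$
q^*z=\frac{i(P-y)}{2(\nu-\mu)}=O(S)
$$
uniformly in $\nu\in\R$, and \eqref{SC} gives $q^*h=O(S)$. This contradicts
$Kq^*h=2qq^*+iq^*=2S^2+O(S)$.
\end{proof}

\begin{rem}\label{rem.other}
Both proofs work for $2q=Kh+F$ with arbitrary complex $K\ne0$ and $F$, provided that $q$ is not of the form
$Ce^{ik\Omega t}$. Taking $F=0$ covers periodic states of the Kuramoto and Kuramoto--Sakaguchi models other than uniform
rotations. For example, the standing waves of the bimodal Lorentzian model \cite{Mar} have infinitely many clusters.
\end{rem}

\section{A rhythm with nine clusters}\label{sec.nine}

With more plateaus, the complex poles of the individual responses $z(\cdot,\nu)$ can enclose the real time axis
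on both sides. Any function analytic in the enclosed strip can then be assembled from these responses.
This leads to the following result.

\begin{thm}\label{thm.nine}
For every $\varepsilon>0$ there are $K>0$, a Lorentzian density $g_0$, and a positive real analytic probability density
$g$ with $\sup_\R|g/g_0-1|<\varepsilon$, such that \eqref{SC} has a rhythm with exactly nine clusters.
They are the $G_k$ with $|k|\le4$.
\end{thm}

\begin{proof}
We work with $T=2\pi$ and rescale time at the end. We first construct a field $q$ with nine plateaus, then
represent analytic functions through the responses to $q$, and finally arrange for the weight to be positive.

\medskip\noindent\textbf{Step 1: prescribing the plateaus.}
We use a Riccati version of the Lyapunov--Schmidt method of adapted Fourier coefficients
(cf.~\cite{DjaMit, Pos}). For $Y>0$, let $\cB$ be the space of $2\pi$-periodic functions with finite norm
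$$
\|f\|=C_0\sup_{j\in\Z}\,(1+|j|)^2e^{Y|j|}|\hat f(j)| .
$$
For a suitable absolute constant $C_0$, this norm is submultiplicative and dominates the supremum on the strip
$|\Im t|\le Y$. Also $\|\bar f\|=\|f\|$. Write $\langle f\rangle=\hat f(0)$. Let $\mathcal L_k$ multiply $\hat f(j)$ by
$1/(i(j-k))$ for $j\ne k$, and by $0$ for $j=k$. Its norm is at most $1$.

By the contraction principle, there is a small $\kappa>0$, independent of $k$ and $Y$, such that for $\|q\|<\kappa$ the equation
$$
u=\mathcal L_k\left(q+i\,d\,u-\bar qu^2\right),\qquad d=2\Im\langle\bar qu\rangle,
$$
has a unique solution $u=u_k(q)$ with $\|u\|\le2\kappa$. It is smooth in $q$ over the reals, and its first two derivatives are
bounded uniformly in $k$. It satisfies $\hat u(k)=0$ and
$$
\dot u=i(k+d)u+q-\bar qu^2-\Psi_k(q)e^{ikt},\qquad \Psi_k(q)=\hat q(k)-\widehat{\bar qu^2}(k).
$$

If $\Psi_k(q)=0$, then $G_k$ is a point. Indeed, $u$ is then a periodic solution of \eqref{Ric} inside the unit disc for the real value
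$\nu=k+d$. Its multiplier $\exp\big(2\pi(i\nu-2\langle\bar qu\rangle)\big)$ is positive by the choice of $d$. An automorphism of
the disc with an interior fixed point and a positive multiplier is the identity. So $\rot(\nu)$ is an integer, and it equals $k$
because $|\rot(\nu)-k|\le|d|+2\|q\|<1$.

Set $\Psi(q)=\sum_k\Psi_k(q)e^{ikt}$. The norm of $\cB$ is a supremum over $k$, so the uniform bounds above show that
$\Psi$ is a $C^1$ map into $\cB$ with $\|D\Psi-I\|=O(\kappa^2)$. Decreasing $\kappa$, we may assume that $D\Psi$ is invertible.

Fix a constant $q_0\ne0$ with $C_0|q_0|<\kappa$. By uniqueness, $u_0(q_0)=0$ and $u_k(q_0)=a_k$ for $k\neq0$, with $a_k$ as
in \eqref{res}. Thus $\Psi(q_0)=q_0$. Since $\hat u_k(k)=0$ for all $q$,
$$
D\Psi_k(q_0)\,q_1=\hat q_1(k)-a_k^2\,\overline{\hat q_1(-k)},\qquad k\ne0 .
$$
Choose $\rho>1$ with $\rho^{-|k|}<|a_k|$ for $1\le|k|\le4$, and then $Y>\log(2\rho)$. Let $\beta_k$, $1\le|k|\le4$, be
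numbers of modulus one, to be specified below. For small $\eta>0$ define
$$
q=\Psi^{-1}\Big(q_0+\eta\sum_{1\le|k|\le4}\beta_ke^{ikt}\Big).
$$
Then $q=q_0+\eta q_1+o(\eta)$ in $\cB$, and the chosen $\beta_k$ agree with those in \eqref{res}. By
Lemma~\ref{lem.avg}, $G_k$ is a plateau for $|k|\le4$. All other $G_k$ are points.

\medskip\noindent\textbf{Step 2: isolating a single pole.}
Regard periodic functions as functions of $\zeta=e^{it}$, and set
$$
\cA=\{\rho^{-1}\le|\zeta|\le\rho\},\qquad \cA'=\{(2\rho)^{-1}\le|\zeta|\le2\rho\}.
$$
Solving \eqref{Dirac} in the strip with $\psi(0)=(z(0,\nu),1)$ shows that $z(\cdot,\nu)$ is meromorphic near $\cA'$.
Let $1\le|k|\le4$ and $\nu=\nu_k+\eta\lambda_k(c)$. By Lemma~\ref{lem.avg}, as $\eta\downarrow0$ the solution $\psi$ converges to a
nonvanishing multiple of $(a_k+c\zeta^k,\,1+\bar a_kc\zeta^k)$, locally uniformly in $t$ and $c\in H_k$. The limit of $z$ is thus
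\begin{equation}\label{limit}
\frac{a_k+c\zeta^k}{1+\bar a_kc\zeta^k}.
\end{equation}
This rational function is a constant plus $|k|$ simple fractions, and its poles form a regular $|k|$-gon centered at $0$.

A point $w$ with $|w|=\rho^{\operatorname{sgn}k}$ is a pole of \eqref{limit} when $c=-1/(\bar a_kw^k)$. We have $|c|<1$ by the
choice of $\rho$. Hence $c\in H_k$ exactly when $\arg w$ lies, modulo $360^\circ/|k|$, in an open interval of length
$180^\circ/|k|$. The position of this interval is set freely by $\arg\beta_k$. For both signs of $k$ we choose it to be $J_{|k|}$, where
$$
J_1=(0^\circ,180^\circ),\quad J_2=(175^\circ,265^\circ),\quad J_3=(305^\circ,365^\circ),\quad J_4=(262^\circ,307^\circ).
$$

Call $w_0\in\partial\cA$ \emph{reachable} if there is a closed disc $V$ centered at $w_0$ with the following property. For all
small $\eta$ and all $w\in V$ there is a finite sum
$$
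\Phi_w=\sum_jc_j(w)\,z\big(\cdot,\omega_j(w)\big),
$$
with $c_j:V\to\C$ and $\omega_j:V\to\C_+$ continuous and depending on $\eta$, such that
$\Phi_w(\zeta)-(\zeta-w)^{-1}$ is holomorphic on $\cA'$ and tends to zero uniformly on $\cA'\times V$ as $\eta\downarrow0$.

We claim that $w_0$ is reachable if, for some $k$,
\begin{equation}\label{rule}
|w_0|=\rho^{\operatorname{sgn}k},\quad \arg w_0\in J_{|k|},\quad\text{and all }w_0e^{2\pi il/k},\ 0<l<|k|,\text{ are reachable.}
\end{equation}
For $w$ near $w_0$, the limit of $\psi_2$ at $\zeta=w$ has a simple zero in $c\in H_k$. By Rouch\'e's theorem, for small $\eta$
we can choose $c$, continuously in $w$, so that $z(\cdot,\nu_k+\eta\lambda_k(c))$ has a pole exactly at $w$. This function has $|k|$
poles in $\cA'$, all simple. The poles converge to the points $we^{2\pi il/k}$, and the residues converge to nonzero limits. After the
simple fractions are subtracted, the remainder converges uniformly on $\cA'$ to a constant, by the maximum principle. All these
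limits are uniform in $w$.

We cancel each pole $w'\ne w$ by subtracting a multiple of $\Phi_{w'}$. We cancel the limiting constant by subtracting a multiple of
$z(\cdot,i)$, which converges uniformly on $\cA'$ to a nonzero constant. Dividing by the residue at $w$ gives $\Phi_w$ and proves the claim.

On either boundary circle, apply \eqref{rule} in the following order.
\begin{center}
\begin{tabular}{c|c|c}
$|k|$ & arguments reached & other vertices\\ \hline
1 & $(0^\circ,180^\circ)$ & none\\
2 & $(180^\circ,265^\circ)$ & $(0^\circ,85^\circ)$\\
3 & $(305^\circ,365^\circ)$ & $(65^\circ,125^\circ)$, $(185^\circ,245^\circ)$\\
2 & $180^\circ$ & $360^\circ$\\
4 & $[265^\circ,305^\circ]$ & $[-5^\circ,35^\circ]$, $[85^\circ,125^\circ]$, $[175^\circ,215^\circ]$
\end{tabular}
\end{center}
In each row the other vertices have already been reached. Thus every point of $\partial\cA$ is reachable.

\medskip\noindent\textbf{Step 3: representing analytic functions.}
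Let $\mathcal H$ be the space of functions continuous on $\cA$ and holomorphic inside, with the supremum norm. By compactness,
we can choose $\Phi_w$ piecewise continuously for $w\in\partial\cA$. For $f\in\mathcal H$ and $|\zeta|=1$, the Cauchy formula gives
$$
-\frac1{2\pi i}\oint_{\partial\cA}f(w)\Phi_w(\zeta)\,dw=f(\zeta)+(\mathcal Ef)(\zeta).
$$
Here $\mathcal E:\mathcal H\to\mathcal H$ is given by the same integral with $\Phi_w(\zeta)$ replaced by $\Phi_w(\zeta)-(\zeta-w)^{-1}$.
Fix $\eta$ so small that $\|\mathcal E\|<1$. This fixes the field $q$.

Apply the last identity to $(I+\mathcal E)^{-1}f$. We obtain a compact set $\Gamma\subset\C_+$ and a bounded linear map $f\mapsto\fm[f]$
from $\mathcal H$ to complex measures on $\Gamma$ such that
\begin{equation}\label{rep}
f(e^{it})=\int_\Gamma z(t,\omega)\,d\fm[f](\omega),\qquad t\in\R .
\end{equation}

\medskip\noindent\textbf{Step 4: making the density positive.}
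For large $L$, the function $z(\cdot,iL)$ is the small fixed point of the contraction
$$
z\mapsto\int_0^\infty e^{-Ls}\,(q-q^*z^2)(\cdot-s)\,ds
$$
in $\mathcal H$. Hence $z(\cdot,iL)=q/L+O(L^{-2})$ in $\mathcal H$. For real $\sigma$ put
$$
\fm=\fm\big[\,2q+i/L-(2L+i\sigma)\,z(\cdot,iL)\,\big].
$$
The condition $\sigma+\Im\fm(\Gamma)=0$ is an affine equation of the form $(1+O(L^{-1}))\sigma=O(L^{-1})$. Let $\sigma$ be its
solution. Then $\fm$ has total variation $O(L^{-1})$, and
$$
K'=2L+i\sigma+\fm(\Gamma)=2L+O(L^{-1})
$$
is real. Define $g=\Im\phi/(\pi K')$ on $\R$, where
$$
\phi(\nu)=\frac{2L+i\sigma}{\nu-iL}+\int_\Gamma\frac{d\fm(\omega)}{\nu-\omega}
=\frac{K'}{\nu-iL}+\int_\Gamma\frac{(\omega-iL)\,d\fm(\omega)}{(\nu-\omega)(\nu-iL)} .
$$
The first term on the right contributes the Lorentzian $g_0=L/(\pi(\nu^2+L^2))$. The second is bounded by a constant times
$(1+|\nu|)^{-1}|\nu-iL|^{-1}$. Therefore
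$$
\left|\frac{g(\nu)}{g_0(\nu)}-1\right|\le\frac{C\,|\nu-iL|}{K'L\,(1+|\nu|)}=O(L^{-1})
$$
uniformly on $\R$. So $g$ is real analytic, and it is positive for large $L$.

On $\R$ we have $K'g=(\phi-\phi^*)/(2\pi i)$. The function $\phi^*$ is holomorphic on $\overline\C_+$, and
$\phi-\phi^*=O(|\nu|^{-2})$ at infinity because $K'$ is real. If $F$ is bounded and continuous on $\overline\C_+$ and holomorphic inside,
closing the contour gives
$$
K'\int_\R Fg\,d\nu=(2L+i\sigma)F(iL)+\int_\Gamma F\,d\fm .
$$
The choice $F=1$ shows that $\int g=1$. The choice $F=z(t,\cdot)$, together with \eqref{rep}, shows that
$h=\int zg\,d\nu$ satisfies $K'h=2q+i/L$.

Finally, replace $q(t)$, $h(t)$, and $g(\nu)$ by $Lq(Lt)$, $h(Lt)$, and $g(\nu/L)/L$, and rescale $g_0$ in the same way. This preserves
\eqref{SC} and the number of plateaus, and it gives $2q=Kh-i$ with $K=LK'$. The function $h$ is not constant, since a constant field has
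at most one plateau.
\end{proof}

\begin{rem}
In this construction $g_0$ is centered at $0$ and has width $L^2$, and $K\sim2L^2$. The density $g$ is a continuous superposition of simple
fractions. By Theorem~\ref{thm.infinite}, no finite superposition of simple fractions can have the same property.
\end{rem}

\section{Collective dynamics}\label{sec.collective}

We return to the Lorentzian network and ask which of the sets $G_k$ are clusters. Fix $b>1$ and set
$$
\Omega_0=\sqrt{b^2-1},\qquad a_k=\sqrt{1+k^2\Omega_0^2}-k\Omega_0\quad(k\ge1),\qquad a=a_1=b-\Omega_0 .
$$

\begin{thm}\label{thm.all}
\begin{enumerate}
\item Let $r\in(0,1)$ and $\delta=K(1-r^2)\Omega_0/(2b)$. For small $K>0$, equation \eqref{OA} has a stable hyperbolic limit cycle,
which converges as $K\to0$ to
$$
h_0(t)=\frac{a+re^{i\Omega_0t}}{1+are^{i\Omega_0t}} .
$$
For this cycle $G_0$ is a cluster, and for each fixed $k\ge1$, as $K\to0$,
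\begin{equation}\label{width}
|G_k|\sim\frac{2(1-a^2)\,r\,(ar)^{k-1}}{1+a_k^2}\,K,\qquad |G_{-k}|\sim a_k^2\,|G_k| .
\end{equation}
\item Let $\mathcal U$ be a connected open set of parameters $(K,\delta,b)$, with $K,\delta>0$, over which \eqref{OA} has a continuous
family of hyperbolic limit cycles in the unit disc. Suppose that the family contains the cycles of part 1 for some $b$, $r$ and all small $K$.
Then each $|G_k|^2$ is real analytic on $\mathcal U$ and not identically zero. In particular, for almost every point of $\mathcal U$, every
$G_k$, $k\in\Z$, is a cluster.
\end{enumerate}
\end{thm}

\begin{proof}
The substitution $h=(a+u)/(1+au)$ turns \eqref{OA} into
$$
\dot u=i\Omega_0u+\frac K2\,\frac{(1-|u|^2)(a+u)}{1+a\bar u}-\delta\,\frac{(a+u)(1+au)}{1-a^2}.
$$
On a circle $|u|=\mathrm{const}<1$, the means of $(a+u)/(u(1+a\bar u))$ and $(a+u)(1+au)/u$ are $1$ and $1+a^2$. Since
$(1+a^2)/(1-a^2)=b/\Omega_0$, the averaged radial equation is
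$$
\frac{d|u|}{dt}=\frac K2\,|u|\left(r^2-|u|^2\right).
$$
Its simple attracting zero $|u|=r$ yields the limit cycle. The frequency $\Omega=\Omega_0+O(K)$ of the cycle is smooth in $K$.

Rescale time so that the frequency is exactly $\Omega_0$. This multiplies $q$ and $\nu$ by $\Omega_0/\Omega$, and the field becomes
$$
-\tfrac i2+K\left(\tfrac12h_0+\mathrm{const}\right)+o(K).
$$
For $k\ge1$ we have $\hat h_0(k)=(1-a^2)r(-ar)^{k-1}$ and $\hat h_0(-k)=0$. With $q_0=-i/2$, the numbers $a_k$ in \eqref{res} are those
defined above, and $a_{-k}=-a_k$. Hence $\beta_k=\hat h_0(k)/2$ and $\beta_{-k}=-a_k^2\hat h_0(k)/2$. Lemma~\ref{lem.avg} completes
the proof of part 1.

Near any point of $\mathcal U$, the implicit function theorem shows that the period and a suitably parametrized cycle depend analytically on
the parameters. So does $\Delta(\nu)$. The two endpoints of $G_k$ are zeros of $\Delta^2-4$ separated from all its other zeros. By the argument
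principle, their symmetric polynomials are analytic in the parameters, and $|G_k|^2$ is one of these. It is not identically zero by part 1.
Its zero set therefore has measure zero, and so does the union of these sets over $k$.
\end{proof}

The averaging argument is locally uniform in $b$ and $r$. The cycles of part 1 therefore form a family to which part 2 applies. For small $K$
they surround the origin if $r>a$ and do not if $r<a$. This family thus contains both types of cycles described in \cite{MMP}, as well as the
transition between them. The winding number of the order parameter jumps at the transition, whereas every $|G_k|^2$ passes through it analytically.

Formula \eqref{width} also explains why most clusters are easy to miss. For fixed $k\ne0,1$, the interval $G_k$ has length of order $K$ and
stays away from the center $b$ of the distribution. There $g$ is of order $\delta$, so the cluster has mass of order $K^2$.

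\section{Discussion}\label{sec.discuss}

For Lorentzian and Gaussian frequencies, the onset of a collective rhythm changes the number of clusters from one to infinity, with no
intermediate stage. The reason is that a field with finitely many plateaus has complex poles, and the response of the population is too weak
near these poles to sustain the field. This argument depends on the continuation of $g$ far from the real axis. Theorem~\ref{thm.nine} shows
that positivity and real analyticity alone are not enough.

Several questions remain open. The least number of clusters in a rhythm with a positive density lies between three and nine, and we have not
determined it. We do not know whether a rhythm with finitely many clusters can be stable, or whether it can occur for a positive unimodal density.
For the Lorentzian network, we have not decided whether the exceptional set in Theorem~\ref{thm.all} is empty. By Theorem~\ref{thm.infinite},
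infinitely many clusters are present at the exceptional parameters as well.

\begin{thebibliography}{99}

\bibitem{Ant} T.~M. Antonsen, R.~T. Faghih, M.~Girvan, E.~Ott, and J.~Platig, \emph{External periodic driving of large systems of globally
coupled phase oscillators}, Chaos \textbf{18} (2008), 037112.

\bibitem{Bi} H.~Bi, X.~Hu, S.~Boccaletti, X.~Wang, Y.~Zou, Z.~Liu, and S.~Guan, \emph{The Bellerophon state: a novel coherent phase of
globally coupled oscillators}, arXiv:1511.01578.

\bibitem{BKT} V.~M. Buchstaber, O.~V. Karpov, and S.~I. Tertychniy, \emph{Rotation number quantization effect}, Theoret. and Math. Phys.
\textbf{162} (2010), 211--221.

\bibitem{ChiStr} L.~M. Childs and S.~H. Strogatz, \emph{Stability diagram for the forced Kuramoto model}, Chaos \textbf{18} (2008), 043128.

\bibitem{DeCJoh} C.~De~Concini and R.~A. Johnson, \emph{The algebraic-geometric AKNS potentials}, Ergodic Theory Dynam. Systems
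\textbf{7} (1987), 1--24.

\bibitem{DjaMit} P.~Djakov and B.~Mityagin, \emph{Instability zones of periodic 1-dimensional Schr\"odinger and Dirac operators},
Russian Math. Surveys \textbf{61} (2006), 663--766.

\bibitem{EngMir} J.~R. Engelbrecht and R.~Mirollo, \emph{Structure of long-term average frequencies for Kuramoto oscillator systems},
Phys. Rev. Lett. \textbf{109} (2012), 034103.

\bibitem{GesRat} F.~Gesztesy and R.~Ratnaseelan, \emph{An alternative approach to algebro-geometric solutions of the AKNS hierarchy},
Rev. Math. Phys. \textbf{10} (1998), 345--391; arXiv:solv-int/9707009.

\bibitem{GesWei} F.~Gesztesy and R.~Weikard, \emph{A characterization of all elliptic algebro-geometric solutions of the AKNS hierarchy},
Acta Math. \textbf{181} (1998), 63--108.

\bibitem{GreKap} B.~Gr\'ebert and T.~Kappeler, \emph{The defocusing NLS equation and its normal form}, European Mathematical Society,
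Z\"urich, 2014.

\bibitem{Mar} E.~A. Martens, E.~Barreto, S.~H. Strogatz, E.~Ott, P.~So, and T.~M. Antonsen, \emph{Exact results for the Kuramoto model with a
bimodal frequency distribution}, Phys. Rev. E \textbf{79} (2009), 026204.

\bibitem{MMP} G.~S. Medvedev, M.~S. Mizuhara, and A.~Phillips, \emph{A global bifurcation organizing rhythmic activity in a coupled network},
arXiv:2203.01456 (2022).

\bibitem{Ome} O.~E. Omel'chenko, \emph{Periodic orbits in the Ott--Antonsen manifold}, arXiv:2206.01481 (2022).

\bibitem{OttAnt} E.~Ott and T.~M. Antonsen, \emph{Low dimensional behavior of large systems of globally coupled oscillators}, Chaos
\textbf{18} (2008), 037113.

\bibitem{Pos} J.~P\"oschel, \emph{Hill's potentials in weighted Sobolev spaces and their spectral gaps}, Math. Ann. \textbf{349} (2011), 433--458.

\bibitem{Sak} H.~Sakaguchi, \emph{Cooperative phenomena in coupled oscillator systems under external fields}, Progr. Theoret. Phys.
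\textbf{79} (1988), 39--46.

\bibitem{ShiKur} S.~Shinomoto and Y.~Kuramoto, \emph{Phase transitions in active rotator systems}, Progr. Theoret. Phys. \textbf{75} (1986),
1105--1110.

\bibitem{Wri} E.~A.~P. Wright, S.~Yoon, J.~F.~F. Mendes, and A.~V. Goltsev, \emph{Topological phase transition in the periodically forced
Kuramoto model}, arXiv:2012.08882 (2020).

\bibitem{Xu} C.~Xu, S.~Boccaletti, S.~Guan, and Z.~Zheng, \emph{Origin of Bellerophon states in globally coupled phase oscillators},
Phys. Rev. E \textbf{98} (2018), 050202.

\end{thebibliography}

\end{document}
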